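# Cutting off the tails of distributions on the middle level-set costs an inverse-Ackermann factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We consider random signings of $t$ vectors of Euclidean length at most $1$. The signs are unbiased, sum to zero, and satisfy the negative correlation inequalities of Srinivasan's distributions on level-sets. Let $\sigma^2$ be the least mean square of the signed sum over all such distributions, and let $\Delta$ be the least bound on its length that one of them meets with probability one. We prove that $\Delta=O(\sigma\sqrt{\alpha(t)}+1)$ in every dimension, where $\alpha$ is the inverse Ackermann function. This is tight: there are instances, in dimension $t/2+1$, with $\sigma=O(1)$ and $\Delta=\Omega(\sqrt{\alpha(t)})$. In fixed dimension our distribution can be sampled in polynomial time in the real-number model. The upper bound extends to arbitrary marginals if $\sigma$ is replaced by its maximum over subsets. We also show that negatively correlated balanced colorings cannot always achieve Spencer's $O(\sqrt t)$ discrepancy bound.*

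## 1. Introduction

Let $P=(p_1,\dots,p_t)\in[0,1]^t$ have an integer sum $\ell$. Call a random vector $X\in\{0,1\}^t$ *admissible* if:

**(A1)** $\Pr[X_i=1]=p_i$ for all $i$;

**(A2)** $\sum_iX_i=\ell$ with probability one;

**(A3)** $\Pr[X_i=b\text{ for all }i\in S]\le\prod_{i\in S}\Pr[X_i=b]$ for all $S\subseteq[t]$ and $b\in\{0,1\}$.

Srinivasan [18] constructs such vectors by rounding two coordinates at a time along a *pairing tree*. In survey sampling this is the pivotal method [5].

Properties (A2) and (A3) give guarantees of different kinds. The count is always right, whereas for a weighted sum (A3) gives a Chernoff-type tail bound [15]. One would like to reject the rare samples in the tail. But rejection changes the probabilities in (A3), and many of those inequalities hold with equality. Our question is whether the tail is a necessary part of negative correlation. *If some admissible distribution has a small variance, must another one have a comparably small error with probability one?*

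We answer this for the middle level-set, where $t$ is even and every $p_i=1/2$. Write $\xi_i=2X_i-1$. Given $v_1,\dots,v_t\in\mathbb R^d$ of Euclidean length $|v_i|\le1$, define

$$\sigma^2=\min\ \mathbf E\Big|\sum_i\xi_iv_i\Big|^2,\qquad \Delta=\min\ \max_{\xi\in\text{support}}\Big|\sum_i\xi_iv_i\Big|,$$

where both minima range over admissible distributions. Clearly $\sigma\le\Delta$. Let $A_1(n)=2n$, let $A_{k+1}(n)$ be the $n$-fold iterate of $A_k$ applied to $1$, and let $\alpha(t)=\min\{k:A_k(k)\ge t\}$.

**Theorem 1.1** *For $P=(1/2,\dots,1/2)$ and all $v_1,\dots,v_t$ in the unit ball of $\mathbb R^d$,*
$$\Delta\le C\big(\sigma\sqrt{\alpha(t)}+1\big),$$
*where $C$ is an absolute constant. A distribution meeting this bound can be sampled in time $\mathrm{poly}(t)\cdot(d\log t)^{O(\alpha(t))}$, given exact real arithmetic and biased coins.*

**Theorem 1.2** *For $P=(1/2,\dots,1/2)$ and every sufficiently large even $t$, there are $v_1,\dots,v_t$ in the unit ball of $\mathbb R^{t/2+1}$ with $\sigma\le\sqrt2$ and $\Delta\ge c\sqrt{\alpha(t)}$, where $c>0$ is an absolute constant.*

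Thus the largest possible value of $\Delta/(\sigma+1)$ is $\Theta(\sqrt{\alpha(t)})$. The additive term is also necessary; see the end of §3.

Here is why Ackermann's function appears. Suppose a signed sum has the first $k$ moments of a Gaussian. Then (A3) leaves no room for any outside coordinate to be correlated with those moments. Consequently a long average of such sums, each much more finely spread than the one before, has $k+1$ Gaussian moments. After $r$ rounds of averaging there are $r$ Gaussian moments, so the sum must reach $\Omega(\sqrt r)$. Each round raises the size of the instance by a bounded number of levels in the Ackermann hierarchy. Theorem 1.1 shows that no instance does essentially worse.

We know of no earlier general bound on $\Delta$ better than $\sigma\sqrt{t/2}$, which the triangle inequality gives for the best pairing tree. For one weight vector, Lemma 3.1 of [18] gives a probability-one upper bound by bucketing. Other methods for vector-valued constraints relax (A3). Bansal [3] combines iterated rounding with Bernstein-type bounds, losing a constant in the exponent. Harris, Pensyl, Srinivasan and Trinh [8] preserve several knapsack constraints and obtain approximate versions of (A3). The Gram–Schmidt walk design [9] is subgaussian, and rerandomization [14] conditions on balance; neither guarantees (A3).

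Several ingredients have precedents. Coloring along a short matching is standard in discrepancy theory [12], and optimality properties of matched pairs appear in [2, 10]. Signs with limited independence and unusual sums are constructed in [4]. Our nested blocks are modeled on the repeated averages of Banach space theory [1]. The comparison of a product with an exponential in §3 follows an idea of McLeish [13].

We give three further results.

**(a). Arbitrary marginals.** Let $\sigma_*$ be the largest value of $\sigma$ over even-sized subsets of the vectors. Every $P$ with an integer sum has an admissible rounding whose error is always $O(\sigma_*\sqrt{\alpha(t)}+1)$. We do not claim that this is tight.

**(b). Maximum coverage.** The coverage guarantee of [18] for unit-cost sets survives additional linear constraints on a cost vector. These are met, with probability one, up to the error in (a).

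**(c). Set systems.** Some systems of at most $t$ sets have expected discrepancy $\Omega(\sqrt{t\log t})$ under every admissible distribution with marginals $1/2$. So Spencer's $O(\sqrt t)$ bound [17] is incompatible with (A1)–(A3).

Theorem 1.1 is proved in §2, Theorem 1.2 in §3, and (a)–(c) in §4.

## 2. The sampling algorithm

### 2.1. The basic recipe

We first identify $\sigma$.

**Lemma 2.1** *$\sigma^2$ is the minimum of $\sum_{\{i,k\}\in M}|v_i-v_k|^2$ over perfect matchings $M$ of $[t]$.*

**Proof.** For an admissible $\xi$, put $\omega_{ik}=-\mathbf E\,\xi_i\xi_k$, which is nonnegative for $i\ne k$. By (A2),
$$\mathbf E\Big(\sum_{i\in S}\xi_i\Big)^2=\sum_{i\in S,\,k\notin S}\omega_{ik}.$$
The right side therefore equals $1$ when $|S|=1$, and is at least $1$ when $|S|$ is odd. By Edmonds' theorem [7], these conditions and nonnegativity describe the convex hull of the perfect matchings. The case $|S|=1$ also gives
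$$\mathbf E\Big|\sum_i\xi_iv_i\Big|^2=\sum_{i<k}\omega_{ik}|v_i-v_k|^2. \tag{1}$$
So no admissible distribution beats the best matching. Conversely, giving opposite signs to the two points of each pair, independently across pairs, is admissible and attains the cost of the matching. □

Fix an optimal matching with $m=t/2$ pairs, and let $u_j$ be the difference of the two vectors in pair $j$. We want signs $\varepsilon_j$ with $\sum_j\varepsilon_ju_j$ always short. If the matching stays fixed, (A3) forces these signs to be independent. A single random exchange between two pairs creates some room.

For a probability vector $\theta$ on an index set $J$, put $\beta(T)=\sum_{j<l,\ j,l\in T}\theta_j\theta_l$. Call $\varepsilon\in\{\pm1\}^J$ *nearly independent* if $\varepsilon$ and $-\varepsilon$ have the same law and, for some $\theta$,
$$\Pr[\varepsilon_T=x]\le2^{-|T|}(1+\beta(T))\qquad\text{for all }T\subseteq J,\ x\in\{\pm1\}^T. \tag{2}$$

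**Lemma 2.2** *If $\varepsilon$ is nearly independent and $|\sum_{j\in J}\varepsilon_ju_j|\le\rho$ always, then the points in the pairs of $J$ have an admissible signing with error always at most $\rho+8$.*

**Proof.** Give pair $j$ the signs $(\varepsilon_j,-\varepsilon_j)$. Draw $j$ and $l$ independently from $\theta$. If $j\neq l$, rematch their four points in one of the two crosswise ways, chosen uniformly, and give the two new pairs fresh independent opposite signs. This moves the sum by at most $8$. Properties (A1) and (A2) are clear.

Let $S$ be a set of points, and let $T$ be the set of original pairs that it meets. Condition on the final matching. If $S$ contains one of its pairs, then $S$ cannot be all positive. Otherwise $S$ is all positive with probability at most $2^{-|S|}(1+\beta(T))$.

If $S$ contains no original pair, it avoids containing a final pair with probability $1-\beta(T)$. If it contains the original pair $j$, that probability is at most $2\theta_j(1-\theta_j)\le1/2$. Since $\beta(T)\le1/2$, both cases give (A3) for $b=1$. The case $b=0$ follows by symmetry. □

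With uniform $\theta$, inequality (2) allows us to discard an event of probability about $m^{-2}$. This already gives $\Delta=O(\sigma\sqrt{\log t}+1)$. The next proposition goes much further.

**Proposition 2.3** *Let $|u_1|\ge\dots\ge|u_m|$ and $\sum_j|u_j|^2\le1$, and put $D=2\alpha(m)+4$. There is $N_0=D^{O(D)}$, depending only on $D$, with the following property. If $J=\{N_0,\dots,m\}$ is nonempty, there are nearly independent signs on $J$ with $|\sum_{j\in J}\varepsilon_ju_j|=O(\sqrt D)$ always.*

**Proof of the bound in Theorem 1.1.** We may assume $\sigma>0$. Apply the proposition to the vectors $u_j/\sigma$, and apply it again to the fewer than $N_0$ vectors that remain. Since $\alpha(n)=O(\log^*n)$, the second application has parameter $D'=O(\log^*D)$ and leaves $D'^{\,O(D')}=O(D)$ vectors. Give these independent signs; by Cauchy–Schwarz they contribute $O(\sigma\sqrt D)$. Use Lemma 2.2 on each of the first two groups, and sample the three groups independently. A product of admissible distributions is admissible. □

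The rest of this section proves the proposition. We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le K^DY$ for an absolute constant $K$. For another absolute constant $\kappa$, put
$$\delta^2=\frac1{\kappa D},\qquad\tau=e^{-\kappa D/2},\qquad\eta=\tau^{1/3}.$$
None of the finitely many constants $K$ below depends on $\kappa$. We take $\kappa\ge4$ so large that $K^D\eta\le1/100$ for each of them. Let $N_0$ be the least power of two that is at least $\max\{(2D)^{2D},\eta^{-4}\}$.

### 2.2. A hierarchy of blocks

Put $h=D/2$ and $L(N)=\lfloor N^{1/(2D)}\rfloor$. The level-$2$ block starting at $N$ is the integer interval $[N,2N)$. The level-$(k+1)$ block starting at $N$ is the union of $L(N)$ consecutive level-$k$ blocks, its *children*. We use the level-$h$ block starting at $N_0$, together with all its descendants.

This top block contains $J$. To see this, let $F_k(N)$ be the first index after the level-$k$ block starting at $N\ge N_0$. We have $F_3(N)=2^{L(N)}N$ and $L(N)\ge2D$, so $L(F_3(N))\ge2L(N)$. Induction gives $L(F_k(N))\ge A_{k-2}(L(N))$ for $k\ge3$. Hence $F_h(N_0)>A_{\alpha(m)}(2D)\ge m$.

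Let $\mathcal H$ be a direct sum of copies of $\mathbb R^d$, one for each level-$2$ block that meets $J$. For $s\in\mathcal H$ and a block $I$, let $z_I(s)$ be the sum of the components of $s$ belonging to $I$. Define
$$\|s\|_I^2=\sum_{\text{blocks }I'\subseteq I}2^{\mathrm{level}(I')-h}\,|z_{I'}(s)|^2,\qquad\Phi(s)=\sum_I\|s\|_I^{2\,\mathrm{level}(I)}.$$
The top block gives a Euclidean norm $\|\cdot\|$ on $\mathcal H$. The function $\Phi$ is an even polynomial of degree $D$, and $\Phi(s)\ge\|s\|^D$.

Let $w_j\in\mathcal H$ have component $\delta u_j/\sqrt2$ in the level-$2$ block of $j$, and zero elsewhere. Put $y_j=\|w_j\|$. The $y_j$ are nonincreasing, and
$$\sum_jy_j^2\le\delta^2,\qquad y_j\le j^{-1/2}\le\eta^2.$$
Write $\partial_j$ for differentiation along $w_j$. We regard $\nabla^r F(s)$ as an $r$-linear form with the operator norm.

For $j\in J\cap[2^a,2^{a+1})$, take $\theta_j$ proportional to $|u_{2^a}|^2+1/m$. These numbers sum to at most $3$. So $\theta$ is nonincreasing, is constant on level-$2$ blocks, and satisfies
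$$\theta_j\ge\max\{y_j^2,\ 1/(3m)\}. \tag{3}$$

**Lemma 2.4** *(i) $\|\nabla^r\Phi(0)\|\le D^r$ for all $r$. On the unit ball, $\|\nabla^2\Phi\|\lesssim\Phi^{1/2}$ and $\|\nabla^3\Phi\|\lesssim\Phi^{1/4}$.*

*(ii) $|\partial_j\Phi(s)|\le\Phi(s)/2+O_*(y_j^4)$. The last term is absent if $s$ has zero component in the level-$2$ block of $j$.*

**Proof.** For a level-$k$ block $I$, the $r$-th derivative of $\|s\|_I^{2k}$ in directions $a_1,\dots,a_r$ is at most $D^r\|s\|_I^{2k-r}\prod_i\|a_i\|_I$ when $r\le2k$, and is zero otherwise. Also $\sum_I\|a\|_I^2\le\|a\|^2$ over the blocks of one level. So for $2\le r\le 2k$, level $k$ contributes at most $D^r\max_I\|s\|_I^{2k-r}$ to $\|\nabla^r\Phi(s)\|$. Part (i) follows, since $2k-2\ge k$ and $2k-3\ge k/2$ for $k\ge2$.

For (ii), only blocks containing $j$ contribute, and the one of level $k$ contributes at most $Dy_j\|s\|_I^{2k-1}$. Suppose $k\ge3$ and $I$ starts at $N$. Cauchy–Schwarz gives $\|s\|_I^2\le3L(N)^2\max_{I'}\|s\|_{I'}^2$, where $I'$ ranges over the children. Hence
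$$\|s\|_I^{2k-2}\le3^h\sqrt N\,\Phi(s),\qquad\|s\|_I^{2k}\le\Phi(s).$$
Take the geometric mean and use $y_j\le N^{-1/2}$. The contribution is at most $D3^{h/2}N^{-1/4}\Phi(s)\le\Phi(s)/(4h)$. For $k=2$, Young's inequality gives $Dy_j\|s\|_I^3\le\Phi(s)/4+O_*(y_j^4)$, and this contribution is zero if $\|s\|_I=0$. □

### 2.3. The density

In this subsection and the next, the $\varepsilon_j$ are independent and uniform. For $U\subseteq J$, write
$$W_U=\sum_{j\in U}\varepsilon_jw_j,\qquad W=W_J,\qquad M_UF(s)=\mathbf E\,F(s+W_U).$$
We use Pinelis' inequality for sums in Hilbert space [16]: $\Pr[\|W_U\|\ge a]\le2e^{-a^2/(2\delta^2)}$. It implies
$$\mathbf E\big[e^{D\|W_U\|};\ \|W_U\|\ge1\big]\lesssim\tau. \tag{4}$$

For a smooth function $F$, put $[F]_s=\max_{r\le D+5}D^{-r}\|\nabla^rF(s)\|$. Then $[FF']_s\lesssim[F]_s[F']_s$. For a polynomial $Q$ of degree at most $D$, put $\|Q\|=[Q]_0$; then $[Q]_s\le e^{D\|s\|}\|Q\|$. The *jet* of a function means its Taylor polynomial of degree $D$ at $0$.

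We need a cutoff. Convolving a step function with $D+6$ uniform densities of width $7/(D+6)$ gives $\psi:\mathbb R\to[0,1]$ that equals $1$ up to $9$, equals $0$ from $16$ on, and has $|\psi^{(r)}|\le(O(D))^r$ for $r\le D+5$. Put $\chi(s)=\psi(\|s\|^2)$. Its $r$-th derivative is a sum over partitions of the $r$ directions into singletons and pairs. At most $2^rr^l$ partitions have $l$ pairs, and each contributes at most $8^r(O(D))^{r-l}$. Hence $[\chi]_s\lesssim1$ everywhere.

**Lemma 2.5** *Let $U\subseteq J$, and let $\chi'$ be $\chi(s)$ or $\chi(s/2)$. For every polynomial $f$ of degree at most $D$, there is a unique polynomial $Q$ of degree at most $D$ such that $M_U(\chi'Q)$ has jet $f$. If $f$ is even or odd, so is $Q$. Moreover,*
$$\|Q\|\lesssim\|f\|,\qquad\|Q-M_U^{-1}f\|\lesssim\tau\|f\|,\qquad[M_U(\chi'Q)-f]_s\lesssim\tau\|f\|\quad(\|s\|\le2).$$

**Proof.** On polynomials of degree at most $D$ we have $M_U=\prod_{j\in U}\cosh\partial_j$, and $\partial_j$ has norm at most $Dy_j\le1$. Comparing power series, both $M_U$ and its inverse have norm at most $\prod_j\sec(Dy_j)\le e^{D^2\delta^2}\le e^D$.

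By (4), $[M_U((1-\chi')Q)]_s\lesssim\tau\|Q\|$ for $\|s\|\le2$. So the map sending $Q$ to the jet of $M_U(\chi'Q)$ differs from $M_U$ by an operator of norm $O_*(\tau)$. It is therefore invertible, and the three estimates follow. It commutes with $s\mapsto-s$, which gives the claim about parity. □

Apply the lemma with $U=J$ and $f=1-\eta\Phi$, and put $G(s)=\chi(s/2)Q(s)$. Then $\|Q-1\|\lesssim\eta$, so $1/2\le Q\le3/2$ on the ball of radius $20$. By (4),
$$[M_UG-1]_s\lesssim\eta\qquad(U\subseteq J,\ \|s\|\le2). \tag{5}$$
Also
$$F:=M_JG=1-\eta\Phi+R, \tag{6}$$
where $R$ has zero jet and $[R]_s\lesssim\tau$ for $\|s\|\le2$.

We add a small correction for each coordinate. Put $F_j=M_{J\setminus j}G$. Then $F(s)=\frac12(F_j(s+w_j)+F_j(s-w_j))$, and we define
$$O_j(s)=\tfrac12\big(F_j(s+w_j)-F_j(s-w_j)\big).$$
Taylor's theorem and (5) give, on the unit ball,
$$\partial_jF-O_j=\tfrac13\partial_j^3F+O_*(\eta y_j^5). \tag{7}$$
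This remains true after $r\le D$ differentiations, with the error multiplied by $D^r$. In the same way, $\|\nabla^r(\partial_jF-O_j)\|\lesssim\eta y_j^3D^r$ for $r\le D+1$.

Let $f_j$ be the jet of the odd function $\partial_jF-O_j$. Apply Lemma 2.5 to $f_j$ with $U=J\setminus j$. This gives an odd function $G_j=\chi Q_j$ with $[G_j]_s\lesssim\eta y_j^3$ everywhere. Put $\bar G_j=M_{J\setminus j}G_j$.

By (6) and (7), $f_j$ is the sum of $-\frac\eta3\partial_j^3\Phi$, terms of degree at least $D-2$ and norm $O_*(\tau y_j^3)$, and a polynomial of norm $O_*(\eta y_j^5)$. The function $\bar G_j-f_j$ has zero jet. Lemmas 2.4(i) and 2.5, with $\|s\|^{D-2}\le\Phi(s)^{1/4}$, now give
$$|\bar G_j(s)|\lesssim\eta y_j^3\big(\Phi(s)^{1/4}+y_j^2\big)\qquad(\|s\|\le1). \tag{8}$$

Our density with respect to uniform signs is
$$g(\varepsilon)=G(W)+\sum_{j\in J}\varepsilon_jG_j(W_{J\setminus j}). \tag{9}$$
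The sum in (9) is $O_*(\eta^3)$. It vanishes unless $\|W\|\le5$, in which case $G(W)\ge1/2$. Hence $0\le g\le2$. Also $g$ is even, and $\mathbf Eg=F(0)=1$. Finally, $g=0$ when $\|W\|\ge8$, so on its support
$$\Big|\sum_{j\in J}\varepsilon_ju_j\Big|\le8\sqrt2/\delta=O(\sqrt D).$$

### 2.4. Analysis

We show that
$$\mathbf E[g\mid\varepsilon_T=x]\le1+\beta(T)/2, \tag{10}$$
which implies (2). Let $T\ne\emptyset$, and put
$$j=\min T,\quad T'=T\setminus j,\quad s=\sum_{l\in T'}x_lw_l,\quad q'=\sum_{l\in T'}y_l^2,\quad q=q'+y_j^2.$$
By (3) and the monotonicity of $\theta$, we have $qq'\le2\beta(T)$. If $T'$ meets the level-$2$ block of $j$, then also $y_j^4\le\beta(T)$.

**Case I: $\|s\|\le1$.** For $U\subseteq T'$, define
$$\Gamma_U(z)=M_{(J\setminus T)\cup U}\big(G(\cdot+x_jw_j)+x_jG_j\big)(z).$$
In (9), the terms with index outside $T$ have conditional mean zero. Therefore
$$\mathbf E[g\mid\varepsilon_T=x]=\Gamma_\emptyset(s)+\sum_{l\in T'}x_l\,\mathbf E\,G_l(s+x_jw_j-x_lw_l+W_{J\setminus T}). \tag{11}$$

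First consider $\Gamma=\Gamma_{T'}=F+x_j(O_j+\bar G_j)$. By the choice of $G_j$, the function $O_j+\bar G_j-\partial_jF$ has zero jet. So (6) gives
$$\Gamma=1-\eta\Phi-\eta x_j\partial_j\Phi+R',\qquad R'=R+x_j\partial_jR+x_j(O_j+\bar G_j-\partial_jF).$$
The derivatives of $R'$ of order less than $D$ vanish at $0$. Those of order $D$ are $O_*(\tau D^D)$ on the unit ball, since $\eta y_j^3\le\tau$. Hence $|R'|\lesssim\tau\Phi$ and $\|\nabla^2R'\|\lesssim\tau\Phi^{1/2}$ there. By Lemma 2.4(i),
$$\|\nabla^2\Gamma(s)\|\lesssim\eta\big(\Phi^{1/2}+y_j\Phi^{1/4}\big),$$
where $\Phi$ now stands for $\Phi(s)$.

Next, pass from $U=\emptyset$ to $U=T'$ one index at a time. By (5) and Taylor's theorem, adding $l$ changes $\nabla^2\Gamma_U(s)$ by $O_*(\eta y_l^2)$. It changes $\Gamma_U(s)$ by $O_*(y_l^2\|\nabla^2\Gamma_U(s)\|+\eta y_l^4)$. Summing,
$$|\Gamma_\emptyset(s)-\Gamma(s)|\lesssim\eta q'\big(\Phi^{1/2}+y_j\Phi^{1/4}+q'\big).$$

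Finally, $G_l$ has Lipschitz constant $O_*(\eta y_l^3)$. So the $l$-th expectation in (11) is $\bar G_l(s)+O_*(\eta y_l^3\sqrt q)$. By (8), the sum in (11) is $O_*\big(\eta y_jq'(\Phi^{1/4}+\sqrt q)\big)$.

Now use $y_jq'\Phi^{1/4}\le qq'+q'\Phi^{1/2}$ and $K^Dq'\Phi^{1/2}\le\Phi/4+K^{2D}q'^2$. The term $O_*(\tau\Phi)$ is at most $\eta\Phi/4$. We obtain
$$\mathbf E[g\mid\varepsilon_T=x]\le1-\eta\Phi/2+\eta|\partial_j\Phi(s)|+O_*(\eta qq').$$
By Lemma 2.4(ii), this is at most $1+O_*(\eta\beta(T))$, which proves (10).

**Case II: $1<\|s\|<10$.** We have $G\le Q$ on the ball of radius $20$. By (4), the conditional mean of $g$ is at most $M_{J\setminus T}Q(s+x_jw_j)+O_*(\tau)$. Since $\|Q-1\|\lesssim\eta$, and $M_T$ differs from the identity by an operator of norm $O_*(q)$, this equals
$$M_JQ(s)+O_*\big(\tau+\eta(y_j+q)\big).$$
Here $M_JQ(s)=1-\eta\Phi(s)+O_*(\tau)$ and $\Phi(s)\ge1$. So the conditional mean is at most $1-\eta/2+K^D\eta q'\le1+K^{2D}\eta q'^2$, and (10) follows.

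**Case III: $\|s\|\ge10$.** Here $G(W)=0$ unless $\|W_{J\setminus T}\|\ge1$. The conditional mean is $O_*(\tau)<1$.

This proves Proposition 2.3. □

### 2.5. Running time

The matching can be found in polynomial time. The polynomials $Q$ and $Q_j$ solve linear systems of dimension $(d\log t)^{O(D)}$. The entries are expectations of explicit bounded functions of uniform signs, and the inverses have norm $O_*(1)$ by Lemma 2.5. Passing between our norms and coefficient norms costs a factor $(Dd\log t)^{O(D)}$.

Put $\epsilon=1/(200m^2)$. By Hoeffding's inequality, within the stated time we can estimate the entries well enough to obtain $\tilde g$ with $\max|\tilde g-g|\le\epsilon$, except with probability $\epsilon2^{-m-1}$.

Make $O(m)$ trials. In each, draw uniform signs, reject them if $\|W\|\ge8$, and otherwise accept with probability $\tilde g/2$, truncated to $[0,1]$. If no trial succeeds, choose signs greedily so that each new term has nonpositive inner product with the current sum. That sum has length at most $1$. In either case, multiply all signs by one uniform sign.

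The length bound always holds, and the law is symmetric, so (2) holds for $|T|\le1$. The probability of a bad estimate or of no success is at most $\epsilon2^{-m}$. Thus (10) holds for the sampled law with an additional error of at most $5\epsilon$. For $|T|\ge2$, (3) gives $\beta(T)\ge1/(9m^2)$, which absorbs this error. This completes the proof of Theorem 1.1.

## 3. The lower bound

Let $r$ be the largest even integer with $2r+2<\alpha(t)$. Since $t$ is sufficiently large, so is $r$. In this section $C$ denotes quantities bounded by $r^{O(r)}$.

### 3.1. The instance

We use a new hierarchy, with $L(N)=2^{N^2}$. A level-$0$ block is a single index $j$, and its vector is the basis vector $e_j$. A level-$(k+1)$ block $I$ starting at $N$ consists of $L(N)$ consecutive level-$k$ blocks. Its vector $u^I$ is the sum of their vectors divided by $\sqrt{L(N)}$. All these vectors have length $1$. We use the level-$r$ block starting at $r^2$, whose vector we call $u$, together with its descendants.

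Let $F_k(N)$ again be the first index after the level-$k$ block starting at $N$. For $N\ge6$ we have $F_k(N)\le A_{2k+1}(N)$. Indeed, by induction,
$$F_{k+1}(N)\le A_{2k+2}(N+L(N))\le A_{2k+2}(A_{2k+3}(N-1))=A_{2k+3}(N).$$
Hence $2F_r(r^2)\le A_{2r+2}(2r+2)<t$, and $u$ is supported in $\{1,\dots,t/2\}$.

For $1\le j\le t/2$, take the two vectors
$$v_j^\pm=(e_j\pm u_je_0)/\sqrt2.$$
Matching $v_j^+$ with $v_j^-$ shows that $\sigma^2\le2$.

Fix an admissible distribution, with signs $\xi_j^\pm$. Put $\varepsilon_j=(\xi_j^+-\xi_j^-)/2$ and $Z(x)=\sum_jx_j\varepsilon_j$. Call pair $j$ *broken* if $\varepsilon_j=0$, and let $B$ be the number of broken pairs. The signed sum has squared length $2B+2Z(u)^2$. So we may assume that $B\le r$ always, and it suffices to show that $|Z(u)|=\Omega(\sqrt r)$ with positive probability.

### 3.2. The moments are Gaussian

**Lemma 3.1** *Let $|x|\le1$ and $\mu=\|x\|_\infty\le1/(3r)$. Let $\zeta$ be either $0$ or a sign $\xi_j^\pm$ with $x_j=0$. Then*
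$$\mathbf E\big[(1\pm\zeta)\,e^{Z(x)-|x|^2/2}\big]\le1+6r\mu,\qquad\big|\mathbf EZ(x)^2-|x|^2\big|\le2r\mu^2.$$

**Proof.** Let $\zeta_j=\xi_j^+$ if $x_j\ge0$, and $\zeta_j=\xi_j^-$ otherwise. Write $1+|x_j|\zeta_j=(1-|x_j|)+|x_j|(1+\zeta_j)$ and expand. By (A3),
$$\mathbf E\Big[(1+\zeta)\prod_j(1+|x_j|\zeta_j)\Big]\le1.$$
An unbroken pair contributes $1+x_j\varepsilon_j\ge\exp(x_j\varepsilon_j-x_j^2/2-|x_j|^3)$. A broken pair contributes at least $e^{-2\mu}$. So the product is at least $\exp(Z(x)-|x|^2/2-3r\mu)$, which gives the first bound for $1+\zeta$. For $1-\zeta$, apply it to the admissible vector $-\xi$ and to $-x$.

Let $\pi_j$ be the probability that pair $j$ is broken. Use the weights $\omega$ from Lemma 2.1. The weight within pair $j$ is $1-2\pi_j$, so each of its points has total weight $2\pi_j$ to other pairs. Hence $\sum_{l\ne j}|\mathbf E\,\varepsilon_j\varepsilon_l|\le\pi_j$. Also $\mathbf E\,\varepsilon_j^2=1-\pi_j$ and $\sum_j\pi_j\le r$. The second bound follows. □

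In particular, $\mathbf Ee^{|Z(x)|}\le10$ for such $x$. Define $H_n(x)$ by
$$\exp\Big(aZ(x)-\frac{a^2}2\sum_jx_j^2\Big)=\sum_{n\ge0}a^nH_n(x).$$
This is a homogeneous polynomial of degree $n$ in $x$, so it makes sense for complex $x$ as well. For $x$ as in Lemma 3.1, $\sum_n\mathbf E|H_n(x)|=O(1)$.

For $k\ge1$ and $N\ge r^2$, let $\mathcal V_k(N)$ be the unit ball of the span of the vectors of the level-$k$ blocks starting at or after $N$. Its elements satisfy $\|x\|_\infty\le2^{-N^2/2}$, so Lemma 3.1 applies to them.

**Lemma 3.2** *If $1\le n\le k\le r$ and $x\in\mathcal V_k(N)$, then $|\mathbf EH_n(x)|\le2^{-N}$.*

**Proof.** By (A1), $\mathbf EH_1(x)=0$. This settles $n=1$, and hence $k=1$. Assume the lemma for some $k<r$, and let $x\in\mathcal V_{k+1}(N)$ and $2\le n\le k+1$.

Write $x=\sum_Ic_Iu^I$ over the level-$k$ blocks starting at or after $N$. Then $|c_I|\le\gamma:=2^{-N^2/2}$. Put $Y_I=c_IZ(u^I)$, and let $E_n$ be the $n$-th elementary symmetric polynomial in the $Y_I$. We show that $H_n(x)$ is close to $E_n$, and that $E_n$ has a tiny mean.

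*Step 1: $\mathbf E|H_n(x)-E_n|\le C\gamma^{1/4}$.* Let $S_l=\sum_IY_I^l$, so that $S_1=Z(x)$. By Lemma 3.1, $\mathbf ES_4\le C\gamma^2$ and $|\mathbf ES_2-|x|^2|\le C\gamma^2$.

Average the first bound of Lemma 3.1 over all sign changes of the $c_I$, and use $\cosh y\ge\exp(y^2/2-y^4/12)$. For $V=(S_2-|x|^2)/2-S_4/12$ this gives $\mathbf Ee^V\le1+C\gamma$. Also $|\mathbf EV|\le C\gamma$. Since $e^V-1-V\ge\frac13\min\{V^2,|V|\}$, we get $\mathbf E|V|\le C\sqrt\gamma$. Hence
$$\mathbf E\big|S_2-|x|^2\big|\le C\sqrt\gamma.$$

Newton's identities express $E_n$ as a polynomial in $S_1,\dots,S_n$. The same polynomial, evaluated at $(S_1,|x|^2,0,\dots,0)$, is $H_n(x)$. For $l\ge3$ we have $|S_l|\le S_4^{1/2}S_2^{(l-2)/2}$. Therefore
$$|H_n(x)-E_n|\le C(1+|S_1|+S_2)^n\min\Big\{1,\ \big|S_2-|x|^2\big|+\sqrt{S_4}\Big\}.$$
The factor $(1+|S_1|+S_2)^n$ has second moment at most $C$, by the exponential moment bound and Jensen's inequality. Cauchy–Schwarz completes the step.

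*Step 2: if $j<N'$ and $y\in\mathcal V_k(N')$, then $|\mathbf E\,\varepsilon_jH_{n-1}(y)|\le C2^{-N'/n}$.* Let $\zeta$ be one of $\xi_j^\pm$. For $|a|\le1$, Lemma 3.1 gives
$$f_\pm(a):=\mathbf E\Big[(1\pm\zeta)\sum_la^lH_l(y)\Big]\le1+2^{-N'}.$$
By the induction hypothesis, the average of $f_+(a)$ and $f_-(a)$ is at least $1-C(2^{-N'}+|a|^n)$. So $|f_+(a)-f_-(a)|\le C(2^{-N'}+|a|^n)$.

It follows that the polynomial $\sum_{l<n}a^l\,\mathbf E[\zeta H_l(y)]$ is bounded by $C2^{-N'}$ for $|a|\le2^{-N'/n}$. By Lagrange interpolation, its coefficient of $a^{n-1}$ is at most $C2^{-N'/n}$. Subtracting the two choices of $\zeta$ proves the claim.

The same bound, with a larger $C$, holds at $y_1+\mathrm i\,y_2$ for $y_1,y_2\in2\mathcal V_k(N')$. To see this, use homogeneity and interpolate in $\lambda\in[-1,1]$ along $y_1+\lambda y_2$.

*Step 3: $|\mathbf EE_n|\le2^{-N-1}$.* Group the monomials of $E_n$ by their first block:
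$$E_n=\sum_IY_IE'_I,$$
where $E'_I$ is the $(n-1)$-st elementary symmetric polynomial in the $Y_{I'}$ with $I'$ after $I$.

Let $s_{I'}=2e^{\mathrm i\phi_{I'}}$, where the angles are independent with density $(1+\cos\phi)/(2\pi)$. Then $\mathbf Es_{I'}=1$, and $\mathbf Es_{I'}^l=0$ for $l\ge2$. So averaging $\exp(as_{I'}Y_{I'}-a^2s_{I'}^2c_{I'}^2/2)$ over $s_{I'}$ gives $1+aY_{I'}$. Multiplying over $I'$ and comparing coefficients,
$$E'_I=\mathbf E_s\,H_{n-1}\Big(\sum_{I'\text{ after }I}s_{I'}c_{I'}u^{I'}\Big).$$

Let $N'$ be the first index after $I$. The variable $Y_I$ is a sum of fewer than $N'$ terms $x_j\varepsilon_j$, so Step 2 gives $|\mathbf EY_IE'_I|\le CN'2^{-N'/r}$. Different blocks give different values of $N'$, and all of them are at least $2^{N^2}$ because $k\ge1$. The sum of these bounds is at most $2^{-N-1}$.

Since $N\ge r^2$, the error in Step 1 is also at most $2^{-N-1}$. This completes the induction. □

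**Proof of Theorem 1.2.** We have $u\in\mathcal V_r(r^2)$. Compare the coefficients of $a^r$ in $e^{aZ(u)}=e^{a^2/2}\sum_na^nH_n(u)$. By Lemma 3.2,
$$\mathbf EZ(u)^r\ \ge\ \frac{r!}{2^{r/2}(r/2)!}-2\,r!\,2^{-r^2}\ \ge\ (cr)^{r/2}$$
for an absolute $c>0$. So $|Z(u)|\ge\sqrt{cr}$ with positive probability. Finally, $r\ge\alpha(t)/2-4$. □

The same vectors with $u_j=1/m$ for all $j\le m=t/2$ show that Theorem 1.1 needs its additive term. Here $\sigma\le\sqrt{2/m}$. If a pair is ever broken, the error is at least $\sqrt2$. If none is, (A3) bounds the probability of each sign pattern by $2^{-m}$. Then every pattern occurs, and again $\Delta\ge\sqrt2$.

## 4. Applications

### 4.1. Arbitrary marginals

We use the bit-by-bit reduction of [11, 6].

**Corollary 4.1** *Let $P\in[0,1]^t$ have an integer sum, and let $|v_i|\le1$. Let $\sigma_*$ be the maximum of $\sigma$ over even-sized subsets of the $v_i$. There is an admissible $X$ with $|\sum_i(X_i-p_i)v_i|=O(\sigma_*\sqrt{\alpha(t)}+1)$ always.*

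**Proof.** Let $n=\lceil\log_2t\rceil$. Write $2^np_i=a_i+f_i$, with an integer $0\le a_i<2^n$ and $f_i\in[0,1]$. Round the $f_i$ by the algorithm of [18]. Every $p_i$ becomes a multiple of $2^{-n}$, and the error so far is at most $1$.

For $k=n,\dots,1$, the number of coordinates that are odd multiples of $2^{-k}$ is even. Sign them by Theorem 1.1, and add $2^{-k}\xi_i$ to each. The errors form a geometric series, and (A1) and (A2) are preserved.

In each step, the new $p_i$ has the form $a+bX'_i$ and the new $1-p_i$ has the form $a'+b(1-X'_i)$, where $a,a',b\ge0$ and $X'$ is admissible. Expanding shows that neither $\prod_{i\in S}p_i$ nor $\prod_{i\in S}(1-p_i)$ increases in expectation. This gives (A3). □

### 4.2. Maximum coverage

Suppose we must choose exactly $\ell$ sets from a family in which each element lies in at most $s$ sets. Set $j$ has a cost vector $v_j$ with $|v_j|\le1$, and the total cost should lie in a polytope $\mathcal K$. Add the constraint $\sum_jz_jv_j\in\mathcal K$ to the usual LP. Let $z$ be a feasible solution that covers element $e$ to extent $x_e\le1$.

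Round $z$ by Corollary 4.1. Exactly $\ell$ sets are chosen, and their total cost is always within $O(\sigma_*\sqrt{\alpha(t)}+1)$ of $\mathcal K$, where $t$ is the number of sets. By (A3), as in [18, §3.2], each element $e$ is covered with probability at least
$$1-\prod_{j:\ e\in S_j}(1-z_j)\ \ge\ \big(1-(1-1/s)^s\big)x_e.$$

### 4.3. Set systems

Theorem 1.1 concerns the Euclidean norm. In the maximum norm, even the union bound can be tight.

**Theorem 4.2** *For every sufficiently large even $t$, there is a family $\mathcal S$ of at most $t$ subsets of $[t]$ such that every admissible distribution with marginals $1/2$ has*
$$\mathbf E\max_{S\in\mathcal S}\Big|\sum_{i\in S}\xi_i\Big|=\Omega\big(\sqrt{t\log t}\big).$$

**Proof.** Split $[t]$ into $r=\lfloor\frac12\log_2t\rfloor$ parts of nearly equal sizes $t_b$. By the Gilbert–Varshamov bound, there are words $c_1,\dots,c_t\in\{0,1\}^n$, with $n=O(\log t)$, at Hamming distance at least $n/4$ from each other and from $0$. For every $a\in[n]$ and every union $U$ of parts, put the set $\{i\in U:c_i(a)=1\}$ in $\mathcal S$. This gives at most $n2^r\le t$ sets.

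Let $Z_{a,b}$ be the sum of $c_i(a)\xi_i$ over part $b$. Apply identity (1), which holds for vectors of any length, with $v_i=c_i$ on part $b$ and $v_i=0$ elsewhere. The edges meeting this part have total weight at least $t_b/2$. So the average of $\mathbf EZ_{a,b}^2$ over $a$ is at least $t_b/8$.

By (A3), $\mathbf Ee^{\lambda Z_{a,b}}\le(\cosh\lambda)^{t_b}$ for all real $\lambda$, so $\mathbf EZ_{a,b}^4=O(t_b^2)$. Hölder's inequality shows that the average of $\mathbf E|Z_{a,b}|$ over $a$ is $\Omega(\sqrt{t_b})$.

For each $a$, the parts with positive $Z_{a,b}$, or those with negative $Z_{a,b}$, give a set of discrepancy at least $\frac12\sum_b|Z_{a,b}|$. Averaging over $a$ yields $\Omega(r\sqrt{t/r})=\Omega(\sqrt{t\log t})$. □

Two questions remain open here. Our lower bound uses growing dimension, and we do not know whether $\Delta=O_d(\sigma+1)$ for every fixed $d$. We also do not know whether $\sigma_*$ in Corollary 4.1 can be replaced by the least standard deviation attainable with the given marginals.
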